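# Survival of local minima under critical embeddings: a critical width ratio and its uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the widths at which a local minimum of a narrow three-layer neural network (NN) can be embedded as a local minimum of a wider NN. Under a nondegeneracy assumption, we give a necessary and sufficient condition covering all splitting embeddings, including those that split both hidden layers collectively. Apart from trivial cases, each local minimum has a critical ratio: asymptotically, it survives if the ratio of added first-layer to added second-layer neurons is below this value, and it does not survive if the ratio is above. In particular, a bad local minimum removed by widening the first layer can return when the second layer is widened too. We then prove that the critical ratio is uncomputable. For tanh networks with squared loss and rational data, it cannot be approximated within any constant factor, and for every fixed rational λ > 1 it is undecidable whether it exceeds λ. These results concern all parameters with the given output function and are stable under perturbation of the data. The proof realizes subspace packing problems in the loss landscape and applies MIP\* = RE.

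## 1. Introduction

Widening is a common remedy when the training of an NN stalls, and explaining its effect is a basic task for the theory of loss landscapes. The Embedding Principle of Zhang, Li, Zhang, Luo and Xu [1] gives one explanation. Every critical point of a narrow NN reappears, with the same output function, in every wider NN. There it spreads into a critical submanifold, which under a mild condition contains strict saddles once the network is wide enough.

Strict saddles on one part of this submanifold do not exclude local minima on another. As long as such local minima exist, the output function of the narrow NN can still trap the wide one. We therefore ask: **at which widths does a given local minimum survive?**

For two-layer NNs with scalar output, a nondegenerate local minimum survives at all larger widths or at none, and adding one neuron shows which [2, 6]. For three-layer NNs, [1] found embeddings that split both hidden layers at once and are not compositions of one-neuron steps. These embeddings change the answer. Our main finding can be stated informally as follows.

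> ***Critical width ratio:** in a three-layer NN, the survival of a local minimum is governed by a threshold on the ratio of the two hidden widths, and no algorithm can compute this threshold.*

To see the mechanism, suppose that splitting a first-layer neuron creates directions of negative curvature. A collective embedding can route these directions into differences between copies of a second-layer neuron, where they acquire positive curvature. With $k$ extra second-layer neurons, each first-layer neuron must route its new directions into a subspace of $\mathbb R^k$, and the data restrict the relative position of these subspaces. Survival thus becomes a packing problem for subspaces. We show that the packing problems which arise in this way can encode nonlocal games.

Our results are the following.

(i) An exact criterion for survival at any widths, and the existence of the critical ratio (Theorems 1 and 2).

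(ii) A realization of arbitrary subspace packing problems by tanh networks (Theorem 3). In the simplest example, a function is the output of a local minimum at hidden widths $(m_1',m_2')$ if and only if $m_1'\le m_2'$.

(iii) Undecidability of survival at every fixed rational ratio $\lambda>1$ (Theorem 4). For the same class of narrow networks, all ratios $\lambda\le1$ are settled by adding just two neurons (Corollary 1).

## 2. Related works

Fukumizu and Amari [2] determined when splitting one neuron of a two-layer NN gives a local minimum. Multiple copies are studied in [3, 5], and Ding, Li and Sun [6] give a detailed classification for two-layer NNs. For deep NNs, Petzka and Sminchisescu [4] and Fukumizu et al. [3] analyze the splitting of a single neuron, and [4] iterates it to construct bad local minima of very wide NNs. The matrices $B_u$ and $C_v^0$ and the condition $D_{vu}=0$ below come from these works, and our transverse coordinates extend those of [3]. In our notation, these analyses cover the case $X=0$. The critical ratio is caused by the collective embeddings of [1], for which $X\ne0$.

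Three auxiliary ideas have earlier sources. Designing labels through the moments of the residual is used in [7]. Moving a redundant neuron to rule out a local minimum is used in [8]. Identifiability of tanh networks is studied in [9, 10]; we include a short proof of the case that we need.

For a fixed architecture, training is known to be $\exists\mathbb R$-complete [11], and optimizers can be uncomputable as functions of real-number inputs [12]. In our setting the data are rational and the answer is locally constant in the data. The difficulty comes from the unbounded width.

The one deep result that we use is MIP\* = RE, due to Ji, Natarajan, Vidick, Wright and Yuen [13], in the form given by Bowen, Chapman and Vidick [14]. The connection between synchronous games and packings of orthogonal subspaces is due to Mančinska, Roberson and Varvitsiotis [15]; see also [16]. We combine this idea with versions of the Naimark complement and the lexicographic product of graphs, which lets us place the threshold at any prescribed $\lambda>1$.

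## 3. Preliminary

### 3.1 Three-layer neural networks

Write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$, and $\tilde x=(x,1)$ for $x\in\mathbb R^d$. The network $\mathrm{NN}(m_1,m_2)$ with parameters $\theta=(w,W,b,a,c)$ computes

$$t_u=w_u\cdot\tilde x,\qquad h_v=b_v+\sum_{u\in[m_1]}W_{vu}\sigma(t_u),\qquad f_\theta=c+\sum_{v\in[m_2]}a_v\sigma(h_v).$$

For data $S=\{(x^{(i)},y^{(i)})\}_{i=1}^n$, the loss and the residual moment of a function $g$ are

$$R_S(\theta)=\frac1{2n}\sum_i\big(f_\theta(x^{(i)})-y^{(i)}\big)^2,\qquad \langle g\rangle=\frac1n\sum_i\big(f_\theta(x^{(i)})-y^{(i)}\big)\,g(x^{(i)}).$$

### 3.2 Splitting embeddings

We recall the splitting embeddings of [1]. Give the first-layer neuron $u$ copies $j=0,\dots,k_u$, and give the second-layer neuron $v$ copies $i=0,\dots,l_v$. Choose vectors $\beta_u\in\mathbb R^{k_u+1}$ and $\gamma_v\in\mathbb R^{l_v+1}$, each with entries summing to $1$, and matrices $\alpha_{vu}$ satisfying the forward and backward conditions

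$$\alpha_{vu}\mathbf 1=\mathbf 1,\qquad \gamma_v^{\mathsf T}\alpha_{vu}=\beta_u^{\mathsf T}.\tag{1}$$

The embedding $\mathcal T$ keeps $c$ and sets

$$w_{uj}=w_u,\qquad W_{vi,uj}=(\alpha_{vu})_{ij}W_{vu},\qquad b_{vi}=b_v,\qquad a_{vi}=\gamma_{vi}a_v.$$

It maps into $\mathrm{NN}(m_1+K_1,m_2+K_2)$, where $K_1=\sum k_u$ and $K_2=\sum l_v$. Compositions of one-step splittings have $\alpha_{vu}=\mathbf 1\beta_u^{\mathsf T}$.

### 3.3 Splitting matrices

Put $\tilde s=(\sigma(t_1),\dots,\sigma(t_{m_1}),1)$ and $\phi=(\tilde s,\ \sigma'(t_1)\tilde x,\dots,\sigma'(t_{m_1})\tilde x)$. Define

$$B_u=\sum_v a_vW_{vu}\big\langle\sigma'(h_v)\sigma''(t_u)\tilde x\tilde x^{\mathsf T}\big\rangle,\qquad C_v=a_v\big\langle\sigma''(h_v)\phi\phi^{\mathsf T}\big\rangle,\qquad D_{vu}=\big\langle\sigma'(h_v)\sigma'(t_u)\tilde x\big\rangle.$$

Let $C_v^0$ be the block of $C_v$ belonging to $\tilde s$.

### 3.4 Assumptions and conventions

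The activation is smooth, and from Section 5 on it is $\tanh$. Local minima need not be strict.

A local minimum $\theta^*$ is **regular** if its Hessian is positive definite, all $a_v$ and $W_{vu}$ are nonzero, and all $B_u$ and $C_v^0$ are invertible. These are open conditions, and they imply positive loss. We write $f^*=f_{\theta^*}$.

When $m_2=1$ we drop the index $v$. In that case $\nabla_{w_u}R_S=aW_uD_u$, so every $D_u$ vanishes at a regular local minimum.

For a symmetric matrix $A$, a symmetric bilinear form $q$ and a tuple of vectors $z=(z_r)$, put

$$A[z]_q=\sum_{r,r'}A_{rr'}\,q(z_r,z_{r'}).$$

We omit $q$ when it is a Euclidean inner product. Then $|A[z]|\le\|A\|\,\|z\|^2$, where $\|A\|$ is the operator norm and $\|z\|^2=\sum|z_r|^2$.

## 4. Critical width ratio

In this section we reduce survival to the positivity of a quadratic form and then describe the set of widths at which it occurs. Proofs not given in the main text are in Appendix A.

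**Definition 1 (Survival set).** The survival set $\Sigma$ of $\theta^*$ consists of all $(K_1,K_2)\in\mathbb N^2$ for which some splitting embedding maps $\theta^*$ to a local minimum of $\mathrm{NN}(m_1+K_1,m_2+K_2)$.

### 4.1 A criterion for survival

**Definition 2 (Stable configuration).** A configuration of size $(K_1,K_2)$ consists of:

- real vector spaces $U_u$ and $V_v$ with $\sum\dim U_u=K_1$ and $\sum\dim V_v=K_2$;
- symmetric bilinear forms $p_u$ on $U_u$ and $q_v$ on $V_v$;
- linear maps $X_{vu}:U_u\to V_v$.

Its quadratic form, on tuples $\xi_u\in U_u^{d+1}$ and $\eta_v\in V_v^{m_1+1}$, is

$$Q(\xi,\eta)=\sum_uB_u[\xi_u]_{p_u}+\sum_vC_v[\eta_v,X_{v1}\xi_1,\dots,X_{vm_1}\xi_{m_1}]_{q_v}.$$

The configuration is **admissible** if $D_{vu}=0$ for all $v$ whenever $U_u\ne0$. It is **stable** if it is admissible and $Q$ is positive definite.

Every splitting embedding has an associated configuration:

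$$U_u=\beta_u^\perp,\quad V_v=\gamma_v^\perp,\quad p_u=\operatorname{diag}(\beta_u)|_{U_u},\quad q_v=\operatorname{diag}(\gamma_v)|_{V_v},\quad X_{vu}=W_{vu}\alpha_{vu}|_{U_u}.$$

Compositions of one-step splittings have $X=0$.

**Lemma 1.** *Let $\theta^*$ be regular and let $\mathcal T$ be a splitting embedding. If $\mathcal T\theta^*$ is a local minimum, then the configuration of $\mathcal T$ is admissible and $Q\succeq0$. If the configuration is stable, then $\mathcal T\theta^*$ is a local minimum.*

Varying the embedding closes the gap between these two statements.

**Theorem 1 (Survival criterion).** *For a regular local minimum, $(K_1,K_2)\in\Sigma$ if and only if there is a stable configuration of size $(K_1,K_2)$.*

For example, $(0,1)\in\Sigma$ if and only if some $C_v^0$ is definite. Likewise, $(1,0)\in\Sigma$ if and only if some $u$ has $B_u$ definite and $D_{vu}=0$ for all $v$.

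### 4.2 Shape of the survival set

**Theorem 2 (Critical ratio).** *Let $\theta^*$ be a regular local minimum.*

*(i) If $(0,1)\notin\Sigma$, then $\Sigma$ is $\{(0,0)\}$ or $\mathbb N\times\{0\}$.*

*(ii) If $(0,1),(1,0)\in\Sigma$, then $\Sigma=\mathbb N^2$.*

*(iii) In the remaining case, $\Sigma=\{(K_1,K_2):K_1\le\kappa(K_2)\}$ for a superadditive function $\kappa:\mathbb N\to\mathbb N$. The **critical ratio***

$$\rho:=\lim_{k\to\infty}\frac{\kappa(k)}k=\sup_{k\ge1}\frac{\kappa(k)}k$$

*lies in $\{0\}\cup[1/m_2,\,m_1]$, and $\rho>0$ if and only if $(1,m_2)\in\Sigma$.*

*Proof.* Stability is preserved by orthogonal direct sums of configurations. It is also preserved by restriction to subspaces $U_u'\subset U_u$ and $V_v'\subset V_v$ with $X_{vu}U_u'\subset V_v'$. By Theorem 1, $\Sigma$ is therefore closed under addition and under decreasing $K_1$. If some point of $\Sigma$ has $K_2\ge1$, restriction to one line in one $V_v$ gives $(0,1)\in\Sigma$. This proves (i) and (ii).

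Consider a stable configuration in case (iii). A nonzero $\psi\in U_u$ killed by all $X_{vu}$ would span a stable configuration of size $(1,0)$. Hence $\dim U_u\le K_2$, and so $K_1\le m_1K_2$. Thus $\kappa(k)=\max\{K_1:(K_1,k)\in\Sigma\}$ is well defined and superadditive. Fekete's lemma gives the limit, and $\rho\le m_1$.

If $\rho>0$, choose a stable configuration with a nonzero $\psi\in U_u$. Restricting to $\mathbb R\psi$ and the spaces $\mathbb RX_{vu}\psi$ gives $(1,j)\in\Sigma$ for some $j\le m_2$. Hence $(1,m_2)\in\Sigma$, which in turn implies $\rho\ge1/m_2$. ∎

**Corollary 1.** *If $m_2=1$ and $1\le K_1\le K_2$, then $(K_1,K_2)\in\Sigma$ if and only if $(1,1)\in\Sigma$.*

*Proof.* Both statements fail in case (i) and hold in case (ii). In case (iii) both are equivalent to $\rho>0$. ∎

## 5. Realization of subspace packing problems

From now on $\sigma=\tanh$ and the narrow network is $\mathrm{NN}(m,1)$. Admissibility is then automatic, so survival can persist under perturbation of the data.

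### 5.1 From embeddings to output functions

Call a parameter of $\mathrm{NN}(m,1)$ **separating** if:

- the $t_u$ are nonconstant and pairwise distinct up to sign;
- the vectors $\tilde s(x^{(i)})$ are pairwise distinct;
- $\langle\sigma(t_1)\rangle\ne0$ and $\langle\sigma'(h)x\rangle\ne0$.

These are again open conditions.

**Proposition 1.** *Let $\theta^*$ be regular and separating. Every local minimum of a three-layer NN with output function $f^*$ is the image of $\theta^*$ under a splitting embedding, up to permutations and sign changes of neurons.*

For such $\theta^*$, the set $\Sigma$ therefore describes exactly the widths at which $f^*$ is the output of *any* local minimum.

### 5.2 The realization theorem

**Definition 3 (Packing).** A **system** $\mathcal A$ is a finite nonempty set of rational symmetric $m\times m$ matrices. For $\varepsilon\ge0$, an **$\varepsilon$-packing** in a Euclidean space is a tuple of subspaces $Z_1,\dots,Z_m$ such that

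$$A[z]\ge-\varepsilon\|z\|^2\qquad\text{for all }A\in\mathcal A\text{ and }z\in Z_1\times\dots\times Z_m.$$

Its size is $\sum\dim Z_u$. Let $\pi_\varepsilon(\mathcal A,k)$ be the largest size of an $\varepsilon$-packing in $\mathbb R^k$, and put $\pi_\varepsilon(\mathcal A)=\sup_{k\ge1}\pi_\varepsilon(\mathcal A,k)/k$. Both quantities are nondecreasing in $\varepsilon$.

To give a local minimum to an algorithm, we need a finite description of it.

**Definition 4 (Instance).** An instance consists of a rational data set $S$ and a closed ball, with rational center and radius, in the parameter space of $\mathrm{NN}(m,1)$. The ball must contain exactly one critical point $\theta^*$. This point must be a regular, separating local minimum that falls under case (iii) of Theorem 2.

**Theorem 3 (Realization).** *There is an algorithm which, given a system $\mathcal A$ and a rational $\varepsilon\in(0,1]$, outputs an instance with input dimension $d=\max(m,2|\mathcal A|-1)$ such that*

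$$\pi_0(\mathcal A,k)\le\kappa(k)\le\pi_\varepsilon(\mathcal A,k)\qquad\text{for all }k.\tag{2}$$

*In particular, $\pi_0(\mathcal A)\le\rho\le\pi_\varepsilon(\mathcal A)$. The properties of the ball and the bounds (2) persist on a neighborhood of $S$ that does not depend on $k$.*

**Example 1 (A local minimum that returns).** Take $m=1$ and $\mathcal A=\{0\}$. Then $d=1$ and $\kappa(k)=k$. By Proposition 1, on a nonempty open set of one-dimensional data sets,

$$f^*\text{ is the output of a local minimum of }\mathrm{NN}(m_1',m_2')\iff m_1'\le m_2'.$$

Along the increasing sequence of widths $(1,1),(2,1),(2,2),(3,2),(3,3),\dots$, the local minimum disappears and returns infinitely often.

For $m_1'\ge2$, none of these minima comes from a composition of one-step splittings. Otherwise a nearby embedding with $X=0$ and $p_1\neq0$ would also give a local minimum. This contradicts Lemma 1, since $B_1$ is indefinite.

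**Remark 1.** The surviving minima are not global once $m_1'\ge n$. By Lemma 5(d) in the appendix, $n$ first-layer neurons allow a second-layer pre-activation to take arbitrary values on the sample, so zero loss is attained.

## 6. Uncomputability of the critical ratio

### 6.1 Games and packings

A game has questions $i\in[N]$, answers $a\in[M]$, a distribution $\mu$ on pairs of questions, and a list $\mathcal R$ of rejected pairs $((i,a),(j,b))$, all with $\mu(i,j)>0$. A strategy consists of orthogonal projections $P^i_a$ on a finite-dimensional complex Hilbert space $H\neq0$, with $\sum_aP^i_a=I$ for each $i$. Its losing probability is

$$\sum_{((i,a),(j,b))\in\mathcal R}\mu(i,j)\,\frac{\operatorname{tr}(P^i_aP^j_b)}{\dim H}.$$

**Theorem (MIP\* = RE [13], in the form contained in [14, Theorem 1.1]).** *There is an algorithm mapping each Turing machine $\mathcal M$ to a game with the following property. If $\mathcal M$ halts, some strategy has losing probability $0$. Otherwise every strategy has losing probability at least $1/2$.*

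We need three lemmas on packings.

**Lemma 2.** *Given $\mathcal M$ and $N_0\ge2$, one can compute an integer $N\ge N_0$, a system $\mathcal A$ and rationals $\varepsilon,\nu\in(0,1]$ such that*

$$\pi_0(\mathcal A)\ge\frac N{N-1}\ \text{ if $\mathcal M$ halts},\qquad \pi_\varepsilon(\mathcal A)\le\frac{N+\nu}{N+\nu-1}\ \text{ otherwise}.$$

**Lemma 3.** *Given a rational $r\ge1$, one can compute a system $\mathcal B$ and a rational $\varepsilon\in(0,1]$ with $\pi_0(\mathcal B)=\pi_\varepsilon(\mathcal B)=r$.*

**Lemma 4.** *Given systems $\mathcal A,\mathcal B$ and a rational $\varepsilon\in(0,1]$, one can compute a system $\mathcal C$ and a rational $\varepsilon'\in(0,1]$ with*

$$\pi_0(\mathcal C)\ge\pi_0(\mathcal A)\,\pi_0(\mathcal B),\qquad \pi_{\varepsilon'}(\mathcal C)\le\pi_\varepsilon(\mathcal A)\,\pi_\varepsilon(\mathcal B).$$

Lemma 3 and Theorem 3 already show that every rational $r\ge1$ is a critical ratio on a nonempty open set of data.

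### 6.2 Undecidability of survival

**Theorem 4.** *(i) Fix a rational $\lambda>1$. There is an algorithm mapping each Turing machine $\mathcal M$ to an instance with $\rho>\lambda$ if $\mathcal M$ halts and $\rho<\lambda$ otherwise. Consequently, the network*

$$\mathrm{NN}\big(m+\lceil\lambda k\rceil,\ 1+k\big)$$

- *has a non-global local minimum with output $f^*$ for all large $k$, if $\mathcal M$ halts;*
- *has no local minimum with output $f^*$ for any $k\ge1$, if $\mathcal M$ does not halt.*

*The same holds for all data sets in a neighborhood of $S$.*

*(ii) No algorithm approximates the critical ratio of every instance within a constant factor.*

*Proof.* Apply Lemma 2 with $N_0$ so large that $r_+:=N/(N-1)<\lambda$. Put $r_-=(N+\nu)/(N+\nu-1)$, so that $r_-<r_+$.

For (i), choose a rational $r$ with $\lambda/r_+<r<\lambda/r_-$. Then $r>1$. Use Lemma 4 to combine $\mathcal A$ with the system that Lemma 3 gives for $r$, taking the smaller of the two tolerances. Apply Theorem 3 to the result $(\mathcal C,\varepsilon')$.

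If $\mathcal M$ halts, then $\rho\ge r_+r>\lambda$, so $\kappa(k)\ge\lceil\lambda k\rceil$ for all large $k$. Otherwise $\rho\le\pi_{\varepsilon'}(\mathcal C)\le r_-r<\lambda$, so $\kappa(k)<\lambda k$ for all $k\ge1$. Proposition 1 and Remark 1 give the stated consequences.

For (ii), combine $j$ copies of $\mathcal A$ by Lemma 4. The resulting instance has $\rho\ge r_+^j$ if $\mathcal M$ halts and $\rho\le r_-^j$ otherwise. Once $(r_+/r_-)^j>\Gamma^2$, an approximation within a factor $\Gamma$ would decide whether $\mathcal M$ halts. ∎

Since the inequalities in (i) are strict, bounded shifts of the widths do not matter for large $k$. For example, it is undecidable whether $f^*$ is the output of a local minimum of $\mathrm{NN}(2k,k)$ for all large $k$.

**Corollary 2.** *Fix a rational $\lambda>1$. No computable function of the instance bounds the least $k\ge1$ with $(\lceil\lambda k\rceil,k)\in\Sigma$ whenever such a $k$ exists.*

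*Proof.* Suppose $k_0$ were such a bound for the instance built in Theorem 4(i). By (2) and the proof above, $\mathcal M$ halts if and only if $\pi_{\varepsilon'}(\mathcal C,k)\ge\lambda k$ for some $1\le k\le k_0$. For fixed $k$ this is a first-order statement over the reals with rational coefficients, so it is decidable by Tarski's theorem. This would decide the halting problem. ∎

For $0<\lambda\le1$, by contrast, Corollary 1 shows that the least such $k$ is $1$ whenever it exists.

## 7. Conclusion and discussion

We have characterized the widths at which a regular local minimum of a three-layer NN survives under splitting embeddings. Critical functions form an increasing hierarchy as the widths grow [1], but the outputs of local minima do not. Their presence depends on the proportion between the hidden widths. A local minimum can be absent along a sequence of widenings for an uncomputably long time and then be present from some point on.

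This is consistent with the irreversibility theorem of [1]. A strict saddle remains a strict saddle under further embeddings, but a collective embedding need not factor through the intermediate networks.

Our hardness results concern worst-case data, whose dimension and sample size grow with the Turing machine. They follow one output function and say nothing about other bad minima of the wide network. It remains open which real numbers occur as critical ratios, and which ratios arise for minima reached by training on natural data.

## Appendix A. Theoretical details

We repeatedly use the following fact.

**(★)** A parameter that is sufficiently close to a local minimum and has the same output function is itself a local minimum. In particular, it is a critical point.

### A.1 Proof of Lemma 1

Put $\theta'=\mathcal T\theta^*$. Let $\Pi$ be the linear map sending a wide parameter to

$$\Big(w_{uj},\ \sum_jW_{vi,uj},\ b_{vi},\ \sum_ia_{vi},\ c\Big),$$

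and let $\mathcal P$ be the fiber of $\Pi$ through $\theta'$. On $\mathcal P$, every copy has the pre-activation of its parent and the output is $f^*$.

*Step 1: the gradient on $\mathcal P$.* The derivatives of $R_S$ in $c$, $a_{vi}$, $b_{vi}$ and $W_{vi,uj}$ are

$$\langle1\rangle,\qquad\langle\sigma(h_v)\rangle,\qquad a_{vi}\langle\sigma'(h_v)\rangle,\qquad a_{vi}\langle\sigma'(h_v)\sigma(t_u)\rangle.$$

They vanish because $\theta^*$ is critical and $a_v\ne0$. The remaining derivatives are

$$\nabla_{w_{uj}}R_S=\sum_{v,i}a_{vi}W_{vi,uj}D_{vu}.$$

If $k_u=0$, this equals $\sum_va_vW_{vu}D_{vu}=0$. Hence admissibility implies that all of $\mathcal P$ is critical.

Conversely, suppose that $\theta'$ is a local minimum and $k_u\ge1$. Given $v$, pick $i$ with $a_{vi}\ne0$, and transfer a small amount $\zeta\neq0$ from $W_{vi,u0}$ to $W_{vi,u1}$. The parameter stays in $\mathcal P$, and $\nabla_{w_{u1}}R_S$ changes by $\zeta a_{vi}D_{vu}$. By (★), $D_{vu}=0$. So the configuration is admissible.

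*Step 2: the transverse Hessian.* Regard $\xi_u$ and $\eta_v$ as matrices with columns in $U_u$ and $V_v$. Write $\xi_{uj}$ for the $j$-th row of $\xi_u$, and $\eta_v^u$ for the $u$-th column of $\eta_v$. Define a linear map $\Psi(\theta,\xi,\eta)$ into the wide parameter space by

$$w_{uj}=w_u+\xi_{uj},\quad W_{vi,uj}=(\alpha_{vu})_{ij}\big(W_{vu}+(\eta_v^u)_i\big),\quad b_{vi}=b_v+(\eta_v^{m_1+1})_i,\quad a_{vi}=\gamma_{vi}a_v,$$

with $c$ unchanged. The line $\mathbb R\mathbf 1$ is a complement of $U_u$, and likewise of $V_v$. Hence $\Pi\Psi$ is bijective, and the image of $\Psi$ is a complement of $\ker\Pi$.

Up to third order in $(\xi,\eta)$, the vector of pre-activations of the copies of $v$ is $h_v\mathbf 1+\Delta_v^{(1)}+\Delta_v^{(2)}$, where

$$\Delta_v^{(1)}=\eta_v\tilde s+\sum_u\sigma'(t_u)W_{vu}\alpha_{vu}\xi_u\tilde x,$$

$$\Delta_v^{(2)}=\sum_u\Big(\sigma'(t_u)\,\eta_v^u\circ(\alpha_{vu}\xi_u\tilde x)+\tfrac12\sigma''(t_u)W_{vu}\,\alpha_{vu}\big((\xi_u\tilde x)\circ(\xi_u\tilde x)\big)\Big),$$

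and $\circ$ is the entrywise product. By (1), $\gamma_v\cdot\Delta_v^{(1)}=0$. So, up to third order, the output is

$$f_\theta+\sum_va_v\Big(\sigma'(h_v)\,\gamma_v\cdot\Delta_v^{(2)}+\tfrac12\sigma''(h_v)\,q_v(\Delta_v^{(1)},\Delta_v^{(1)})\Big).$$

Substituting into the loss and using $\gamma_v^{\mathsf T}\alpha_{vu}=\beta_u^{\mathsf T}$ gives

$$R_S(\Psi(\theta,\xi,\eta))=R_S(\theta)+\tfrac12Q(\xi,\eta)+\sum_{v,u}a_v\,q_v(\eta_v^u,\alpha_{vu}\xi_uD_{vu})+O\big(\|(\theta-\theta^*,\xi,\eta)\|^3\big).$$

For an admissible configuration the sum vanishes. The Hessian of $R_S\circ\Psi$ at $(\theta^*,0,0)$ is then $\nabla^2R_S(\theta^*)\oplus Q$. With Step 1, this proves the first assertion.

*Step 3: sufficiency.* Suppose the configuration is stable. Every point near $\theta'$ has the form $\vartheta+\Psi(\omega)$, with $\vartheta\in\mathcal P$ near $\theta'$ and $\omega$ small. By Step 1, the function $\omega\mapsto R_S(\vartheta+\Psi(\omega))$ has zero gradient at $0$. By Step 2 and continuity, its Hessian is positive definite for all such $\vartheta$ and $\omega$. Hence $R_S(\vartheta+\Psi(\omega))\ge R_S(\vartheta)=R_S(\theta')$. ∎

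### A.2 Proof of Theorem 1

Fix the numbers of copies, and let $e_j$ denote the standard basis vectors. The vectors $e_j-\beta_{uj}\mathbf 1$ for $j\in[k_u]$ form a basis of $U_u$. In this basis $p_u$ has the matrix

$$\operatorname{diag}(\beta_u')-\beta_u'\beta_u'^{\mathsf T},\qquad \beta_u'=(\beta_{u1},\dots,\beta_{uk_u}).\tag{3}$$

The same holds for $V_v$, $q_v$ and $\gamma_v'$.

Condition (1) says exactly that $\alpha_{vu}$ sends $\mathbf 1$ to $\mathbf 1$ and maps $U_u$ into $V_v$. Since $W_{vu}\ne0$, the embeddings are continuously parametrized by arbitrary vectors $\beta_u',\gamma_v'$ and arbitrary matrices $X_{vu}$ in these bases.

In these coordinates $\det Q$ is a polynomial. At $X=0$ with uniform $\beta_u$ and $\gamma_v$,

$$Q=\bigoplus_u(B_u\otimes p_u)\oplus\bigoplus_v(C_v^0\otimes q_v),$$

which is invertible by regularity. So $\det Q\ne0$ on a dense set.

Suppose that some embedding gives a local minimum. By (★), so do all nearby embeddings. Choose one with $\det Q\ne0$. By Lemma 1 it is admissible and $Q\succeq0$, so it is stable.

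Conversely, take a stable configuration. Stability is an open condition on the forms, so we may assume that all $p_u$ and $q_v$ are nondegenerate. For $\beta_u'=\zeta(\pm1,\dots,\pm1)$ with small $\zeta>0$, the matrix (3) has any prescribed nondegenerate signature, and similarly for $\gamma_v'$. By Sylvester's law of inertia, we can identify the given spaces and forms with those of a splitting embedding. Transport the maps $X_{vu}$ along these identifications. By Lemma 1, the resulting embedding gives a local minimum. ∎

### A.3 Proof of Proposition 1

Let $\mathcal H$ be the real span of the functions $\tanh t$ with $t$ affine on $\mathbb R^d$. It contains the constants.

**Lemma 5.**

*(a) If affine functions $t_j$ are nonconstant and pairwise distinct up to sign, then $1$ and the $\tanh t_j$ are linearly independent.*

*(b) The same holds with functions $h_j\in\mathcal H$ in place of the $t_j$.*

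*(c) For $1\le m\le d$, the functions $x_1,\dots,x_d$, $\tanh x_1,\dots,\tanh x_m$ and $\tanh(\sum_{u\le m}\tanh x_u)$ are algebraically independent over $\mathbb R$.*

*(d) If the points $z^{(i)}$ are distinct and $\sum_i\omega_i\tanh(w\cdot(z^{(i)},1))=0$ for all $w$ in a nonempty open set, then all $\omega_i=0$.*

*Proof.* Restrict to a generic line and change signs, so that the $t_j=\lambda_j\zeta+b_j$ are distinct and all $\lambda_j>0$. In a linear combination, choose a term of largest slope among those with nonzero coefficient. The point $\zeta=(\mathrm i\pi/2-b_j)/\lambda_j$ is a pole of this term and of no other. This proves (a). Part (d) follows from analyticity and (a), applied in the variable $w$.

Let $\mathbb F$ be the field generated by the coordinates and the functions $e^t$ with $t$ affine. It contains $\mathcal H$ and is closed under partial derivatives. Its elements, restricted to a generic line, extend meromorphically to $\mathbb C$. By the argument above, a nonconstant $g\in\mathcal H$ has a complex pole on a generic line. There $e^g$ has an essential singularity, so $e^g\notin\mathbb F$.

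We claim that if $g_j\in\mathcal H$ have pairwise nonconstant differences, then the $e^{g_j}$ are linearly independent over $\mathbb F$. Otherwise, normalize a shortest relation as

$$1+\sum_{j\ge2}F_je^{g_j-g_1}=0,\qquad 0\ne F_j\in\mathbb F.$$

Each partial derivative gives a shorter relation, which must be trivial. So $F_2e^{g_2-g_1}$ is a nonzero constant and $e^{g_2-g_1}\in\mathbb F$, a contradiction.

Consequently, if $g_1,\dots,g_l\in\mathcal H$ are linearly independent over $\mathbb Q$ modulo constants, then $e^{2g_1},\dots,e^{2g_l}$ are algebraically independent over $\mathbb F$. Together with the standard algebraic independence of the coordinates and their exponentials, this gives (c).

For (b), choose a basis $g=(g_1,\dots,g_l)$ of the free abelian group generated by the $h_j$ modulo constants. Then $h_j=b_j+n_j\cdot g$ with $0\ne n_j\in\mathbb Z^l$. A linear relation among $1$ and the $\tanh h_j$ is a rational identity in the $e^{2g_k}$. It therefore remains true when $g$ is replaced by a free variable in $\mathbb R^l$, and (a) shows that it is trivial. ∎

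We now prove the proposition. Take a local minimum with output $f^*$. Its residuals are those of $\theta^*$, so they are not all zero.

After sign changes, we may assume that nonconstant pre-activations in one layer which agree up to sign are equal. We may also assume that none in the first layer is $-t_u$ and none in the second is $-h$. Group the neurons that have the same nonconstant pre-activation.

The function $h$ is nonconstant by (a). By (b), the second-layer group with pre-activation $h$ has total output weight $a\ne0$, and every other second-layer group has total output weight $0$. Applying (a) to a member of the group of $h$ shows that every $t_u$ occurs in the first layer. Hence the wide first-layer feature vector $\tilde s'$ takes distinct values on the sample.

We exclude all other neurons using (★).

1. *Another second-layer group.* Add the same small vector to the incoming weights and biases of all its members. This preserves the output. The derivative in the output weight of one member then gives $\langle\sigma(w\cdot\tilde s')\rangle=0$ for an open set of $w$, contradicting (d).

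2. *A second-layer neuron with constant pre-activation $b'$.* Make its output weight $a'$ nonzero by a small change, compensated in $c$. The derivative in its weight from a copy of $t_1$ is $a'\sigma'(b')\langle\sigma(t_1)\rangle\ne0$, a contradiction.

So all second-layer pre-activations equal $h$. Fix a second-layer neuron $i_0$ with $a_{i_0}\ne0$.

3. *A first-layer group different from all $t_u$.* By (a), it sends total weight $0$ to every second-layer neuron. Moving its common input vector $w$ therefore preserves the output. The derivative in a weight from this group to $i_0$ gives $\langle\sigma'(h)\sigma(w\cdot\tilde x)\rangle=0$ for an open set of $w$. Since $\sigma'>0$, this contradicts (d).

4. *A constant first-layer neuron $j$.* Make $\sum_ia_iW_{ij}\ne0$ by a small change of $W_{i_0j}$, compensated in $b_{i_0}$. The gradient in the input weights of $j$ is then a nonzero multiple of $\langle\sigma'(h)x\rangle$, a contradiction.

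Thus every first-layer neuron is a copy of some $u$. By (a), $\sum_jW_{i,uj}=W_u$ and $b_i=b$. Also $\sum_ia_i=a$, so the output bias is $c$. The choices

$$\gamma_i=a_i/a,\qquad(\alpha_u)_{ij}=W_{i,uj}/W_u,\qquad\beta_u^{\mathsf T}=\gamma^{\mathsf T}\alpha_u$$

satisfy (1) and give the required embedding. ∎

### A.4 Proof of Theorem 3

Choose a list $(\chi_r,A_r)_{r\in[d+1]}$ of elements of $\{\pm1\}\times\mathcal A$ in which every element occurs. Put $B^*=\operatorname{diag}(\chi_r)$.

Index the entry $\sigma'(t_u)\tilde x_r$ of $\phi$ by $(u,r)$. Let $C^*$ have the identity as its $\tilde s$ block, the entry $(A_r+\frac\varepsilon2I)_{uu'}$ in position $((u,r),(u',r))$, and zeros elsewhere. Take a rational $L\ge1+\max_{A\in\mathcal A}\|A\|$ and put $\delta=\varepsilon/(8L)$.

For $\tau>0$, call a parameter **$\tau$-calibrated** if it is separating, its Hessian is positive definite, $a$ and all $W_u$ are nonzero, and

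$$\|B_u/\tau-B^*\|<\delta\ \text{ for all }u,\qquad\|C/\tau-C^*\|<\delta.$$

*Step 1: a calibrated critical point satisfies (2).* Each $B_u$ is invertible and indefinite, and $C^0\succ0$. So the point is regular and falls under case (iii). Dividing $Q$ by $\tau$, we may take $\tau=1$.

Given a $0$-packing $(Z_u)$ in $\mathbb R^k$, take $U_u=Z_u$ and $p_u=0$. Let $V=\mathbb R^k$ with its Euclidean form, and let $X_u$ be the inclusion. Then

$$Q\ge(1-\delta)\|\eta\|^2+(\varepsilon/2-\delta)\|\xi\|^2,$$

so the configuration is stable. Theorem 1 gives the lower bound in (2).

Conversely, take a stable configuration with $\dim V=k$. Testing $Q$ on a single entry of $\eta$ shows that $q\succ0$. We use $q$ as the Euclidean structure of $V$.

Given $0\ne\psi\in U_u$, choose $r$ with $\chi_rp_u(\psi,\psi)\le0$. Put $\psi$ in the $r$-th entry of $\xi_u$ and set all other entries to zero. This gives

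$$0<Q\le-\tfrac12|p_u(\psi,\psi)|+L|X_u\psi|^2.$$

Thus $X_u$ is injective and $|p_u(\psi,\psi)|\le2L|X_u\psi|^2$.

Now take arbitrary $\psi_u\in U_u$ and put $z_u=X_u\psi_u$. For fixed $r$, place each $\psi_u$ in the $r$-th entry of $\xi_u$, with all other entries zero. Then

$$0\le Q\le\chi_r\sum_up_u(\psi_u,\psi_u)+A_r[z]+(\varepsilon/2+\delta+2L\delta)\|z\|^2.$$

Average this over two indices with $A_r=A$ and opposite signs. Since $\delta+2L\delta\le\varepsilon/2$, we get $A[z]\ge-\varepsilon\|z\|^2$. So the spaces $X_uU_u$ form an $\varepsilon$-packing of size $K_1$. This gives the upper bound in (2).

*Step 2: a calibrated critical point exists for some real data.* Fix the parameter with

$$t_u=x_u,\qquad h=\sum_u\tanh x_u,\qquad f=\tanh h.$$

Write $s_u=\tanh x_u$ and $g_u=1-s_u^2$, so that $\sigma'(t_u)=g_u$ and $\sigma''(t_u)=-2s_ug_u$.

The functions $1,\sigma(h),\sigma'(h),\sigma''(h)$ are polynomials of degrees $0,1,2,3$ in $\tanh h$. Multiply each of them by all monomials in the coordinates of $x$, the $g_u$ and the $s_u$ that have degree at most one in each $s_u$. By Lemma 5(c), these products are linearly independent. Define a linear functional $\Lambda$ on their span by

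$$\Lambda(s_1)=\Lambda(\sigma'(h)x_1)=\Lambda(\sigma''(h))=1,$$

$$\Lambda(\sigma'(h)s_ug_u\tilde x_r^2)=-\chi_r/2,\qquad\Lambda(\sigma''(h)g_ug_{u'}\tilde x_r^2)=(A_r+\tfrac\varepsilon2I)_{uu'},$$

and $\Lambda=0$ on all other products.

The partial derivatives of $f$ in the parameters are

$$1,\qquad\sigma(h),\qquad\sigma'(h),\qquad\sigma'(h)s_u,\qquad\sigma'(h)g_u\tilde x_r.$$

They are linearly independent, and $\Lambda$ vanishes on all of them. Using $s_u^2=1-g_u$, we also find

$$\Lambda\big(\sigma'(h)\sigma''(t_u)\tilde x\tilde x^{\mathsf T}\big)=B^*,\qquad\Lambda\big(\sigma''(h)\phi\phi^{\mathsf T}\big)=C^*.\tag{4}$$

Let $\mathcal E$ be the span of the partial derivatives of $f$, the functions $s_1$ and $\sigma'(h)x$, and the entries of the matrix-valued functions in (4). Choose $n=\dim\mathcal E$ points $x^{(i)}$ such that evaluation $\mathcal E\to\mathbb R^n$ is bijective. This condition is open, so we can take their first coordinates to be distinct. There are then numbers $\omega_i$ with $\Lambda(g)=\frac1n\sum_i\omega_ig(x^{(i)})$ for all $g\in\mathcal E$.

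Set $y^{(i)}=f(x^{(i)})-\tau\omega_i$. Then $\langle g\rangle=\tau\Lambda(g)$ on $\mathcal E$. So the parameter is critical and separating, with $B_u=\tau B^*$ and $C=\tau C^*$. Its Hessian is

$$\frac1n\sum_i\nabla_\theta f(x^{(i)})\nabla_\theta f(x^{(i)})^{\mathsf T}+O(\tau).$$

The first term is positive definite by the choice of the points. Hence the parameter is $\tau$-calibrated for small rational $\tau>0$.

*Step 3: the algorithm.* Search for a rational data set, a rational $\tau>0$ and a closed rational ball such that:

- every point of the ball is $\tau$-calibrated;
- the loss at the center is strictly smaller than the loss at every boundary point.

These requirements are finitely many strict inequalities between computable continuous functions on a ball or a sphere. When they hold, a sufficiently fine interval computation verifies them. We run through all candidates and all precisions.

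The search terminates. Indeed, a small ball around the point of Step 2 meets the requirements, and they persist when its center, its radius and the data are replaced by nearby rationals.

For the ball that is found, the loss is strictly convex on the ball and attains its minimum in the interior. So the ball contains exactly one critical point, and Step 1 applies to it. By compactness, both requirements persist on a neighborhood of the data. ∎

### A.5 Proof of Lemma 2

Take the game of $\mathcal M$, and add questions that are never asked until $N\ge N_0$. Put

$$\nu=\frac1{8M^2},\qquad\omega=\frac\nu8,\qquad\varepsilon=\frac{\omega}{2N^2}.$$

The subspaces are indexed by the pairs $(i,a)\in[N]\times[M]$. Define *test forms* $F$ of two kinds:

$$F[z]=\sum_a|z_{ia}|^2\quad\text{for }i\in[N],\qquad F[z]=|z_{ia}|^2+|z_{jb}|^2\quad\text{for }((i,a),(j,b))\in\mathcal R.$$

The system $\mathcal A$ has one matrix for each test form:

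$$A_F[z]=\Big(1+\frac1\varepsilon\Big)\Big|\sum_{i,a}z_{ia}\Big|^2+\Big(\frac1N+\varepsilon\Big)\|z\|^2-F[z].$$

*Suppose that $\mathcal M$ halts.* Take a strategy with losing probability $0$. Then $P^i_aP^j_b=0$ for all rejected pairs. Regard $H$ as a real Euclidean space.

Let $\varphi_1,\dots,\varphi_N\in\mathbb R^{N-1}$ be unit vectors with pairwise inner products $-1/(N-1)$. Put $Z_{ia}=\varphi_i\otimes P^i_aH$. These subspaces have total dimension $N\dim H$ and lie in a space of dimension $(N-1)\dim H$.

Every tuple in them can be written as $z_{ia}=\varphi_i\otimes P^i_a\psi_i$, with $\psi\in H^N$ and $\|\psi\|=\|z\|$. Decompose $\psi=\psi'+\psi''$ orthogonally, where $\psi'$ has all components equal and the components of $\psi''$ sum to zero. Let $z=z'+z''$ be the corresponding decomposition. Then

$$\Big|\sum_{i,a} z_{ia}\Big|^2=\frac N{N-1}\|z''\|^2.$$

The projections within one test form are mutually orthogonal, and a projection rejected against itself is zero. Hence $F[z']\le\|z'\|^2/N$ and $F[z'']\le\|z''\|^2$. Therefore

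$$F[z]\le(1+\varepsilon)F[z']+\Big(1+\frac1\varepsilon\Big)F[z'']\le\Big(\frac1N+\varepsilon\Big)\|z\|^2+\Big(1+\frac1\varepsilon\Big)\Big|\sum_{i,a} z_{ia}\Big|^2.$$

So $(Z_{ia})$ is a $0$-packing, and $\pi_0(\mathcal A)\ge N/(N-1)$.

*Suppose that some $\varepsilon$-packing in $\mathbb R^k$ has size $T>k(N+\nu)/(N+\nu-1)$.* We show that $\mathcal M$ halts. Consider the space of linear dependencies

$$Y=\Big\{z\in\prod_{i,a} Z_{ia}:\ \sum_{i,a} z_{ia}=0\Big\},$$

with the norm $\|z\|$. Its dimension $\ell$ satisfies $\ell\ge T-k>T/(N+\nu)>0$. On $Y$, the packing inequalities give

$$N\,F[z]\le(1+2N\varepsilon)\|z\|^2\le(1+\omega)\|z\|^2.\tag{5}$$

Let $H_i$ be the external orthogonal sum of the $Z_{ia}$ over $a$. Define $G_i:Y\to H_i$ by $G_iz=\sqrt N(z_{ia})_a$.

For a unit vector $z\in Y$, the $N$ numbers $|G_iz|^2$ sum to $N$, and each is at most $1+2N\varepsilon$ by (5). So each lies in $[1-\omega,1+\omega]$. By polar decomposition there are isometries $J_i:Y\to H_i$ with $\|G_i-J_i\|\le\omega$. In particular, $\dim H_i\ge\ell$ for all $i$. Since $\sum_i\dim H_i=T$, it follows that

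$$\dim H_i\le T-(N-1)\ell<(1+\nu)\ell.$$

Choose a Euclidean space $H\supset Y$ of dimension $\max_i\dim H_i$. Enlarge one summand of each $H_i$ until $\dim H_i=\dim H$, and extend $J_i$ to an isometry from $H$ onto $H_i$. Pulling back the projections onto the summands gives orthogonal projections $P^i_a$ on $H$ with $\sum_aP^i_a=I$.

Fix a rejected pair and put $P=P^i_a+P^j_b$. For a unit vector $z\in Y$, (5) and the triangle inequality give

$$z\cdot Pz=|P^i_az|^2+|P^j_bz|^2\le\big(\sqrt{1+\omega}+\sqrt2\,\omega\big)^2\le(1+2\omega)^2\le1+\nu.$$

By the min-max principle, at most $\dim H-\ell\le\nu\dim H$ eigenvalues of $P$ exceed $1+\nu$. All eigenvalues lie in $[0,2]$. The function $t^2-t$ is at most $2\nu$ on $[0,1+\nu]$ and at most $2$ on $[0,2]$. Hence

$$2\operatorname{tr}(P^i_aP^j_b)=\operatorname{tr}(P^2-P)\le4\nu\dim H.$$

After complexification, we have a strategy with losing probability at most $2\nu M^2=1/4$. Therefore $\mathcal M$ halts. ∎

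### A.6 Proof of Lemma 3

Write $r=p/q$ with integers $p\ge q\ge1$. Consider the lines in $\mathbb R^q$ spanned by $(1,u,\dots,u^{q-1})$ for $u\in[p]$. Any $q$ of them are independent. From their Gram matrices we can compute a rational $\varepsilon\in(0,1/2]$ such that

$$B_I[z]:=\Big|\sum_{u\in I}z_u\Big|^2-2\varepsilon\sum_{u\in I}|z_u|^2$$

is nonnegative on these lines for every $q$-element set $I\subset[p]$. Let $\mathcal B=\{B_I\}$. Then $\pi_0(\mathcal B)\ge p/q$.

In an $\varepsilon$-packing in $\mathbb R^k$, tuples supported on $I$ satisfy $|\sum_Iz_u|^2\ge\varepsilon\sum_I|z_u|^2$. So the sum of the $Z_u$ over $I$ is direct, and $\sum_I\dim Z_u\le k$. Averaging over $I$ gives $\pi_\varepsilon(\mathcal B)\le p/q$. ∎

### A.7 Proof of Lemma 4

Let $u$ index the subspaces of $\mathcal A$ and let $j$ index those of $\mathcal B$. The system $\mathcal C$ has subspaces indexed by the pairs $(u,j)$, and consists of the forms

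$$A\Big[\Big(\sum_jz_{uj}\Big)_u\Big]\quad\text{for }A\in\mathcal A,\qquad B\big[(z_{uj})_j\big]\quad\text{for }B\in\mathcal B\text{ and each }u.$$

A $0$-packing remains a $0$-packing when all its subspaces are tensored with a fixed Euclidean space, as expansion in an orthonormal basis shows. So if $(Z_u)$ and $(Z_j')$ are $0$-packings for $\mathcal A$ and $\mathcal B$, then $(Z_u\otimes Z_j')$ is a $0$-packing for $\mathcal C$. This proves the first inequality.

For the second, choose a rational $\delta\in(0,1/2]$ with $\delta(\varepsilon+\max_{B\in\mathcal B}\|B\|)\le\varepsilon/2$, and put $\varepsilon'=\delta\varepsilon$. Let $(Z_{uj})$ be an $\varepsilon'$-packing in $\mathbb R^k$, with orthogonal projections $P_{uj}$. Put $T_u=\sum_jP_{uj}$. Let $E_u$ be the spectral projection of $T_u$ for $[\delta,\infty)$, and let $Y_u$ be its range.

For $y_u\in Y_u$, set $z_{uj}=P_{uj}T_u^{-1}y_u$, with the inverse taken on $Y_u$. Then

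$$\sum_jz_{uj}=y_u,\qquad\sum_j|z_{uj}|^2=y_u\cdot T_u^{-1}y_u\le|y_u|^2/\delta.$$

Hence $A[y]\ge-\varepsilon\|y\|^2$ for all $A\in\mathcal A$. So $(Y_u)$ is an $\varepsilon$-packing for $\mathcal A$, and $\sum_u\dim Y_u\le\pi_\varepsilon(\mathcal A)\,k$.

Next, $P_{uj}\preceq T_u$ gives

$$\|(I-E_u)P_{uj}\|^2\le\|(I-E_u)T_u(I-E_u)\|\le\delta.$$

So $E_u$ is injective on each $Z_{uj}$. For fixed $u$, any $z\in\prod_jZ_{uj}$ and any $B\in\mathcal B$,

$$B[E_uz]=B[z]-B[(I-E_u)z]\ge-(\varepsilon'+\delta\|B\|)\|z\|^2\ge-\frac{\varepsilon/2}{1-\delta}\|E_uz\|^2\ge-\varepsilon\|E_uz\|^2.$$

Thus $(E_uZ_{uj})_j$ is an $\varepsilon$-packing for $\mathcal B$ in $Y_u$, and $\sum_j\dim Z_{uj}\le\pi_\varepsilon(\mathcal B)\dim Y_u$. Summing over $u$ proves the second inequality. ∎
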